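# Nonexpansive Groups Are Affine in Spaces with the Radon–Nikodým Property: Generators, Fixed Points and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isometries of convex sets, possibly without interior points, in real Banach spaces with the Radon–Nikodým property. This class contains all reflexive spaces. We prove that every isometry onto a convex set is affine. Consequently, every strongly continuous one-parameter group of nonexpansive mappings of a closed convex set in such a space is generated by an accretive operator. An isometry of a closed convex set into itself has a convex fixed point set. If the set is weakly compact, then every commuting family of isometries, and every group of isometries, has a common fixed point. We apply these results to strongly monotone equilibrium problems over fixed point sets of isometries of a weakly compact convex set. Both the affinity and the existence of fixed points fail in $L^1[0,1]$.

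**Keywords:** nonexpansive semigroup, isometry, accretive generator, Radon–Nikodým property, equilibrium problem.

**AMS Subject Classification:** 46B04; 46B22; 47H10; 47H20; 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $X$, and let $\mathcal S$ be a family of nonexpansive self-mappings of $C$ with common fixed point set $Fix(\mathcal S)$. Given a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, consider the problem

$$\text{find } x^*\in Fix(\mathcal S)\ \text{ such that }\ f(x^*,y)\ge 0,\quad\forall y\in Fix(\mathcal S).\tag{1.1}$$

Iiduka and Yamada [11] studied (1.1) for one mapping. Hai and Thuy [9] asked how to treat infinite families. For a nonexpansive semigroup $\{T(t)\}_{t\ge0}$ in a Hilbert space, they solved (1.1) by means of the averages

$$M_sx:=\frac1s\int_0^sT(t)x\,dt.\tag{1.2}$$

Their approach depends on the geometry of the norm, which makes $Fix(\mathcal S)$ convex and the averages almost invariant. Without strict convexity, (1.1) can be unsolvable even in the plane (Example 3). Two classical problems on nonexpansive semigroups have traditionally required similar geometric assumptions.

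The first is the converse of the Crandall–Liggett theorem [6]: is there an accretive operator $A$ such that

$$T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x,\quad\forall x\in C\ ?\tag{1.3}$$

Positive answers were given by Kōmura [12] in Hilbert spaces, by Crandall and Liggett [7] in finite dimensions, by Baillon [2] in uniformly smooth spaces, and by Reich [21] in reflexive spaces with a uniformly Gâteaux differentiable norm.

The second is the existence of common fixed points when $C$ is weakly compact. Brodskii and Milman [4] found a point fixed by all surjective isometries, assuming normal structure. Maurey proved that a single isometry has a fixed point when $X$ is superreflexive (see [8]). Wiśnicki [22] treated distal nonexpansive actions that are weakly continuous. A recent preprint [20] establishes the fixed point property of all reflexive spaces, and Bruck's theorem [5] extends this to commuting families. That result does not address noncommuting families or nonreflexive spaces, and we do not use it.

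In this paper, we answer both questions for groups in every space with the Radon–Nikodým property (RNP), with no smoothness or rotundity assumption on the norm. Our results are the following.

1. Every surjective isometry between convex sets is affine if one of the two spaces has the RNP (Theorem 1).
2. In a space with the RNP, every isometry of $C$ into itself has a convex fixed point set. If $C$ is weakly compact, commuting isometries have a common fixed point, and so do all surjective isometries (Theorem 2).
3. In a space with the RNP, (1.3) holds for every nonexpansive group, and more generally for every semigroup of isometries with convex ranges (Theorem 3).

The first statement extends the Mazur–Ulam theorem. It was known for sets with interior points (Mankiewicz [14]) and is elementary in strictly convex spaces. Mori and Ozawa [17] proved it when only the domain has interior points, under a condition on the extreme points of the unit ball. They also gave a counterexample for convex subsets of $L^1[0,1]$. We require no interior points at all.

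The proofs combine two known ideas. One is that derivatives of metric embeddings are linear embeddings [10, 15]. The other is that slices of small diameter can replace strict convexity for *linear or affine* isometries, as in the work of Namioka and Asplund [19] and in Lancien's isometry-invariant renorming [13]. Lemma 4 connects them: it places each increment of a nonlinear isometry in the closed convex hull of an orbit under linear isometries.

Section 2 collects the tools. Section 3 proves the affinity theorem. Section 4 treats fixed points, generators and problem (1.1), and Section 5 shows the limits of the results through examples.

## 2 Preliminaries

All spaces are real Banach spaces. A mapping $g:C\to Y$ is an *isometry* if $\|gx-gy\|=\|x-y\|$ for all $x,y\in C$. Surjectivity is not part of this definition. It is *affine* if it preserves convex combinations.

**Definition 1.** A *nonexpansive semigroup* on $C$ is a family $\{T(t)\}_{t\ge0}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is continuous. If the parameter runs over $\mathbb R$, we speak of a *nonexpansive group*.

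Each member of a nonexpansive group has a nonexpansive inverse, so it is a surjective isometry.

**Definition 2.** An operator $A:D(A)\subset X\to X$ is *accretive* if
$$\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|,\quad\forall x,y\in D(A),\ \lambda>0.$$
The *generator* of a semigroup is $Ax:=\lim_{t\downarrow0}(x-T(t)x)/t$, defined at those $x\in C$ where the norm limit exists.

**Definition 3.** A space $F$ has the *Radon–Nikodým property* if, for every nonempty bounded set $B\subset F$ and every $\varepsilon>0$, there are $\ell\in F^*$ and $\delta>0$ such that the slice
$$\{w\in B:\ \ell(w)>\sup\nolimits_B\ell-\delta\}$$
has diameter less than $\varepsilon$.

This is one of the standard equivalent definitions. Reflexive spaces and separable dual spaces have the RNP, and it passes to closed subspaces [3, Chapter 5]. We use three known results.

**Lemma 1.** [3, Chapters 5 and 6] *If $F$ has the RNP, every Lipschitz mapping from an open subset of $\mathbb R^n$ into $F$ is differentiable almost everywhere. Every Lipschitz curve $h:[0,1]\to F$ satisfies $h(1)-h(0)=\int_0^1h'(t)\,dt$.*

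**Lemma 2.** (Ryll-Nardzewski; see [19]) *Every semigroup of affine isometries of a nonempty weakly compact convex set into itself has a common fixed point.*

**Lemma 3.** [16] *Let $K$ be nonempty, weakly compact and convex. Suppose that $\varphi:K\times K\to\mathbb R$ vanishes on the diagonal, is weakly upper semicontinuous in its first variable and is convex in its second. Then some $x\in K$ satisfies $\varphi(x,y)\ge0$ for all $y\in K$.*

Let $\mathcal I(E,F)$ denote the set of linear isometries of $E$ into $F$. For a bounded set $S\subset E$, put
$$\mathcal O_{E,F}(S):=\overline{\operatorname{conv}}\,\{Lv:\ L\in\mathcal I(E,F),\ v\in S\}.$$
We write $\mathcal O_{E,F}(v)$ when $S=\{v\}$. These sets are bounded, and $S\subset\mathcal O_{E,E}(S)$. Since a composition of linear isometries is a linear isometry,

$$S'\subset\mathcal O_{E,F}(S)\quad\Longrightarrow\quad\mathcal O_{F,G}(S')\subset\mathcal O_{E,G}(S).\tag{2.1}$$

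## 3 Affinity of surjective isometries

We begin by comparing the increments of an arbitrary isometry with those of linear isometries.

**Lemma 4.** *Let $C\subset X$ be nonempty, separable, closed and convex, and put $E:=\overline{\operatorname{span}}(C-C)$. Let $g:C\to Y$ be an isometry such that $g(C)-g(C)$ lies in a closed subspace $F$ with the RNP. Then $\mathcal I(E,F)\neq\emptyset$ and*

$$gy-gx\in\mathcal O_{E,F}(y-x),\quad\forall x,y\in C.\tag{3.1}$$

*Proof.* After translations, we may assume that $0\in C$ and $g0=0$. Then $C\subset E$ and $g(C)\subset F$. Choose a dense sequence $\{z_i\}_{i\ge1}$ in $C$ and put $a_i:=2^{-i}/(1+\|z_i\|)$.

Fix $x,y\in C$ and $\eta\in(0,1)$, and let $v:=y-x$. For $t\in[0,1]$ and $s\in(0,1)^{\mathbb N}$, define
$$p(t,s):=(1-\eta)(x+tv)+\eta\sum_{i\ge1}a_is_iz_i,\qquad h(t,s):=g(p(t,s)).$$
The sum has norm at most $1$. It belongs to $C$ because $0\in C$ and $\sum a_is_i\le1$. Hence $h$ is well defined and continuous.

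Give $Q:=(0,1)\times(0,1)^{\mathbb N}$ the product Lebesgue measure. Let $R$ be the countable set of finitely supported rational sequences $r=(r_0,r_1,\dots)$. Call $q\in Q$ *regular* if all the limits
$$D_rh(q):=\lim_{\tau\to0}\frac{h(q+\tau r)-h(q)}{\tau},\qquad r\in R,$$
exist and satisfy $D_{r+r'}h(q)=D_rh(q)+D_{r'}h(q)$.

These are countably many Borel conditions, since by continuity the limits can be tested along rational $\tau$. Each condition involves variations of finitely many coordinates, and $h$ is Lipschitz in those coordinates when the others are fixed. By Lemma 1 and Fubini's theorem, almost every $q\in Q$ is regular.

Let $q$ be regular, and put $Pr:=(1-\eta)r_0v+\eta\sum_{i\geq 1} a_ir_iz_i$. Then
$$D_rh(q)=\lim_{\tau\to0}\frac{g(p(q)+\tau Pr)-g(p(q))}{\tau}.$$
This vector depends only on $Pr$, and its norm equals $\|Pr\|$ because $g$ is an isometry. Thus $Pr\mapsto D_rh(q)$ is additive and norm preserving on $P(R)$, which is a dense rational linear subspace of $E$. It therefore extends to an element $L_q\in\mathcal I(E,F)$. In particular, $\mathcal I(E,F)\neq\emptyset$ and $\partial_th(q)=(1-\eta)L_qv$.

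By Fubini's theorem, there is an $s$ such that $(t,s)$ is regular for almost every $t$. Lemma 1 gives
$$\frac{h(1,s)-h(0,s)}{1-\eta}=\int_0^1L_{(t,s)}v\,dt\in\mathcal O_{E,F}(v).$$
Moreover, $\|h(0,s)-gx\|\le\eta(1+\|x\|)$ and $\|h(1,s)-gy\|\le\eta(1+\|y\|)$. The set $\mathcal O_{E,F}(v)$ is closed and does not depend on $\eta$, so letting $\eta\to0$ proves (3.1). □

The next lemma takes the place of strict convexity.

**Lemma 5.** *Let $F$ have the RNP, let $S\subset F$ be nonempty and bounded, and let $u\in F$. If*
$$w+u,\ w-u\in\mathcal O_{F,F}(S),\quad\forall w\in S,$$
*then $u=0$.*

*Proof.* Put $B:=\mathcal O_{F,F}(S)$ and fix $\varepsilon>0$. Choose $\ell$ and $\delta$ as in Definition 3, and let $\alpha:=\sup_B\ell$. By the definition of $B$, there are $L\in\mathcal I(F,F)$ and $w\in S$ with $\ell(Lw)>\alpha-\delta/2$.

By (2.1), both $L(w+u)$ and $L(w-u)$ belong to $B$. Hence
$$\ell(L(w\pm u))=2\ell(Lw)-\ell(L(w\mp u))>\alpha-\delta.$$
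Both points lie in the slice, so $2\|u\|=\|L(w+u)-L(w-u)\|<\varepsilon$. Since $\varepsilon$ is arbitrary, $u=0$. □

We can now prove the main theorem.

**Theorem 1.** *Let $C\subset X$ and $D\subset Y$ be nonempty convex sets, and suppose that $X$ or $Y$ has the RNP. Then every isometry $g$ of $C$ onto $D$ is affine.*

*Proof.* Replacing $g$ by its inverse if necessary, we assume that $Y$ has the RNP. Since $g$ extends to a surjective isometry between the closures, we also assume that $C$ and $D$ are closed. Fix $x,y\in C$ and let $m:=(x+y)/2$.

We first reduce to separable sets. Define
$$C_1:=[x,y],\qquad D_n:=\overline{\operatorname{conv}}\,g(C_n),\qquad C_{n+1}:=\overline{\operatorname{conv}}\,g^{-1}(D_n).$$
These sets are separable and increasing, and $g(C_n)\subset D_n\subset g(C_{n+1})$. So $g$ maps the closure of $\bigcup C_n$ onto the closure of $\bigcup D_n$. We replace $C$ and $D$ by these two separable closed convex sets.

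Let $E:=\overline{\operatorname{span}}(C-C)$ and $F:=\overline{\operatorname{span}}(D-D)$, and put
$$v:=y-x,\qquad w:=gy-gx,\qquad u:=2gm-gx-gy.$$
Applying Lemma 4 to the pairs $(x,m)$ and $(m,y)$, we get

$$w+u=2(gm-gx)\in\mathcal O_{E,F}(v),\qquad w-u=2(gy-gm)\in\mathcal O_{E,F}(v).\tag{3.2}$$

The same lemma shows that $E$ embeds linearly and isometrically in $F$. Hence $E$ has the RNP, and Lemma 4 applies to $g^{-1}$. It yields $v\in\mathcal O_{F,E}(w)$. By (2.1),

$$\mathcal O_{E,F}(v)\subset\mathcal O_{F,F}(w).\tag{3.3}$$

From (3.2), (3.3) and Lemma 5 with $S=\{w\}$, we obtain $u=0$. Thus $g$ preserves midpoints. Being continuous, it is affine. □

## 4 Fixed points, generators and the equilibrium problem

An isometry whose range is not convex is not affine. Nevertheless, Lemmas 4 and 5 still control its fixed points.

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a space with the RNP.*

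(i) *For every isometry $g:C\to C$, the set $Fix(g)$ is closed and convex.*

(ii) *If $C$ is weakly compact, every commuting family of isometries of $C$ into itself has a common fixed point.*

(iii) *If $C$ is weakly compact, some point of $C$ is fixed by all isometries $g:C\to C$ with convex range, and in particular by all surjective isometries.*

*Proof.* For an isometry $g:C\to C$, the smallest closed convex $g$-invariant set containing a given finite set is separable. Indeed, it is obtained by adjoining images and convex combinations countably many times and then taking the closure.

**Claim 1.** *The set $Fix(g)$ is convex.*

Let $x,y\in Fix(g)$. By the preceding observation, we may assume that $C$ is separable. Put $E:=\overline{\operatorname{span}}(C-C)$, $m:=(x+y)/2$, $v:=y-x$ and $u:=2(gm-m)$. Lemma 4 gives
$$v+u=2(gm-gx)\in\mathcal O_{E,E}(v),\qquad v-u=2(gy-gm)\in\mathcal O_{E,E}(v).$$
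By Lemma 5, $gm=m$. Since $Fix(g)$ is closed, this proves (i).

**Claim 2.** *If $C$ is weakly compact, then $Fix(g)\ne\emptyset$.*

By Zorn's lemma, there is a minimal nonempty closed convex $g$-invariant set $K\subset C$. It is generated by any one of its points, so it is separable. The subset $\overline{\operatorname{conv}}\,g(K)$ of $K$ is also invariant, and therefore

$$K=\overline{\operatorname{conv}}\,g(K).\tag{4.1}$$

Let $x_1,x_2\in K$, $m:=(x_1+x_2)/2$ and $E:=\overline{\operatorname{span}}(K-K)$. Define
$$B:=\mathcal O_{E,E}(m-K),\qquad K':=\{z\in K:\ z-K\subset B\}.$$
The set $K'$ is closed and convex, and it contains $m$. For $z\in K'$ and $y\in K$, Lemma 4 and (2.1) give
$$gz-gy\in\mathcal O_{E,E}(z-y)\subset B.$$
Since $B$ is closed and convex, (4.1) implies $gz-K\subset B$. Thus $K'$ is invariant, and $K'=K$ by minimality.

Put $u:=(x_1-x_2)/2$. Since $x_1,x_2\in K'$, we have $w\pm u\in B$ for every $w\in m-K$. Lemma 5 gives $x_1=x_2$. So $K$ consists of one point, which is fixed.

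**Claim 3.** *Statements* (ii) *and* (iii) *hold.*

By Claims 1 and 2, $Fix(g)$ is nonempty, convex and weakly compact. It is invariant under every isometry commuting with $g$. By induction, any finite commuting family has a nonempty weakly compact convex set of common fixed points. The finite intersection property proves (ii).

An isometry with convex range is affine by Theorem 1. Lemma 2, applied to the semigroup of all affine isometries of $C$ into itself, proves (iii). □

We turn to the generation problem (1.3).

**Theorem 3.** *Let $C$ be a nonempty closed convex subset of a space with the RNP. Let $\{T(t)\}$ be a nonexpansive group on $C$ or, more generally, a nonexpansive semigroup consisting of isometries with convex ranges. Then the following hold.*

(i) *The generator $A$ is accretive, $D(A)$ is dense in $C$, and $C\subset(I+\lambda A)D(A)$ for every $\lambda>0$.*

(ii) *For all $x\in C$, $t>0$ and $n\ge1$,*
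$$\Big\|\Big(I+\frac tnA\Big)^{-n}x-T(t)x\Big\|\le2\max_{0\le r\le t/\sqrt n}\|T(r)x-x\|.$$
*In particular,* (1.3) *holds.*

(iii) *If the orbit $\{T(t)x:t\ge0\}$ is relatively weakly compact, the averages $M_sx$ converge in norm to a common fixed point as $s\to\infty$.*

*Proof.* By Theorem 1, each $T(t)$ is affine, so the classical Laplace transform argument becomes available. Each $T(t)$ extends to an affine isometry of the closed affine hull of $C$. Hence it commutes with Bochner integrals of $C$-valued functions against probability measures.

Let $\omega_x(\delta):=\max_{0\le r\le\delta}\|T(r)x-x\|$. Dividing a time interval into pieces of length at most $\delta$ gives

$$\|T(s)x-T(t)x\|\le\big(1+|s-t|/\delta\big)\,\omega_x(\delta).\tag{4.2}$$

(i) For $t,\lambda>0$,
$$\Big\|x-y+\frac\lambda t\big(x-T(t)x-y+T(t)y\big)\Big\|\ge\Big(1+\frac\lambda t\Big)\|x-y\|-\frac\lambda t\|x-y\|=\|x-y\|.$$
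Letting $t\downarrow0$ shows that $A$ is accretive. By (4.2), we can define
$$J_\lambda x:=\frac1\lambda\int_0^\infty e^{-s/\lambda}T(s)x\,ds\in C.$$
Affinity yields
$$T(t)J_\lambda x=\frac{e^{t/\lambda}}\lambda\int_t^\infty e^{-s/\lambda}T(s)x\,ds.$$
Differentiating at $t=0$, we obtain $J_\lambda x\in D(A)$ and $J_\lambda x+\lambda AJ_\lambda x=x$. By accretivity, $J_\lambda=(I+\lambda A)^{-1}$ on $C$. Finally, (4.2) gives $\|J_\lambda x-x\|\le2\omega_x(\lambda)\to0$ as $\lambda\to0$, so $D(A)$ is dense in $C$.

(ii) By affinity and the semigroup law, $J_{t/n}^nx$ is the expectation of $T(\sigma)x$, where $\sigma$ is a sum of $n$ independent exponential variables of mean $t/n$. The variable $\sigma$ has mean $t$ and variance $t^2/n$, so $\mathbb E|\sigma-t|\le t/\sqrt n$. Now apply (4.2) with $\delta=t/\sqrt n$.

(iii) The closed convex hull $K$ of the orbit is weakly compact by Krein's theorem, and it is invariant by affinity. By Theorem 2, it contains a common fixed point $p$. Given $\varepsilon>0$, choose a finite convex combination $z$ of orbit points with $\|z-p\|<\varepsilon$.

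For each $t\ge0$ we have $\|M_sT(t)x-M_sx\|\le(t/s)\operatorname{diam}K$. Since $M_s$ is affine, $\|M_sz-M_sx\|\to0$. Also, $\|M_sz-p\|<\varepsilon$ for all $s$. Hence $\limsup_{s\to\infty}\|M_sx-p\|\le\varepsilon$, which completes the proof. □

*Remark 1.* Theorem 3 applies to a nonexpansive semigroup as soon as one mapping $T(t_0)$, $t_0>0$, is a surjective isometry. For $t\le t_0$, the identities $T(t_0)=T(t_0-t)T(t)=T(t)T(t_0-t)$ force $T(t)$ to be isometric and onto. Larger times follow by composition.

We now return to problem (1.1).

**Assumption 4.1.**

**(A1)** The space $X$ has the RNP, and $C$ is nonempty, weakly compact and convex.

**(A2)** For every $x\in C$, we have $f(x,x)=0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,x)$ is weakly upper semicontinuous.

**(A3)** For some $\gamma>0$, $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ on $C\times C$.

**(A4)** $\mathcal S$ is a nonempty family of isometries of $C$ into itself, of any cardinality, and $Fix(\mathcal S)\ne\emptyset$.

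By Theorem 2, the condition $Fix(\mathcal S)\ne\emptyset$ is automatic if the isometries commute or have convex ranges. Theorems 1 and 2 also provide convex penalty functions, so the standard penalty approach (compare [18]) applies.

**Algorithm 1.** (Penalty algorithm for problem (1.1))

**Step 0.** Choose positive numbers $\lambda_n\to0$ and put $\psi(x):=\sup_{g\in\mathcal S}\operatorname{dist}(x,Fix(g))$. If all the ranges are convex, one may instead take $\psi(x):=\sup_{g\in\mathcal S}\|gx-x\|$. Set $n=0$.

**Step 1.** Find $x^n\in C$ such that

$$\lambda_nf(x^n,y)+\psi(y)-\psi(x^n)\ge0,\quad\forall y\in C.\tag{4.3}$$

**Step 2.** Increase $n$ by one and return to Step 1.

**Corollary 1.** *Under Assumption 4.1, problem* (1.1) *has a unique solution $x^*$, Algorithm 1 is well defined, and $x^n\to x^*$ in norm.*

*Proof.* By Theorem 2(i), $Fix(\mathcal S)$ is convex and weakly compact. Lemma 3 gives a solution $x^*$, which is unique by (A3).

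The first choice of $\psi$ is convex by Theorem 2(i), and the second by Theorem 1. Both are nonnegative and Lipschitz, and both vanish exactly on $Fix(\mathcal S)$. In particular, $\psi$ is weakly lower semicontinuous, and Lemma 3 shows that (4.3) is solvable.

Taking $y=x^*$ in (4.3) and using (A3), we get

$$\gamma\|x^n-x^*\|^2+\psi(x^n)/\lambda_n\le-f(x^*,x^n).\tag{4.4}$$

The function $f(x^*,\cdot)$ is weakly lower semicontinuous, so it is bounded below on $C$. Hence $\psi(x^n)\to0$. Every subsequence of $\{x^n\}$ therefore has a further subsequence converging weakly to some $z\in Fix(\mathcal S)$. Along it, (4.4) gives $\gamma\limsup\|x^n-x^*\|^2\le-f(x^*,z)\le0$. Thus the whole sequence converges to $x^*$. □

## 5 Examples

The first example shows that the RNP cannot be omitted from Theorem 1 or from Theorem 2(ii)–(iii). It combines the exchange of coordinates behind the example in [17] with the ergodic mechanism of Alspach's example [1].

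*Example 1.* Give $\Omega:=[0,1]^{\mathbb Z}$ the coordinatewise order and the product Lebesgue measure $\mathbb P$. Call a Borel set $U$ *decreasing* if $\omega\in U$ and $\omega'\le\omega$ imply $\omega'\in U$. Let $\mathcal D$ be the collection of decreasing sets of measure $1/2$, modulo null sets, with distance $\mathbb P(U\triangle V)$.

Write $\omega=(\omega_0,\hat\omega)$. The section of $U\in\mathcal D$ over $\hat\omega$ is an initial interval of $[0,1]$. Denote its length by $h_U(\hat\omega)$. By Fubini's theorem,
$$\|h_U-h_V\|_1=\mathbb P(U\triangle V).$$
The image $K$ of $\mathcal D$ consists exactly of the classes of nonincreasing Borel functions $h$ with $0\le h\le1$ and $\int h=1/2$. Indeed, such an $h$ comes from the decreasing set $\{\omega_0<h(\hat\omega)\}$.

The set $K$ is convex. It is closed in $L^1$, because the pointwise upper limit of nonincreasing functions is nonincreasing. It is uniformly bounded, hence weakly compact. The ambient space is linearly isometric to $L^1[0,1]$.

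The shift of $\Omega$ is a bijection preserving order and measure. It therefore induces a surjective isometry $g$ of $K$. The shift is ergodic, so no set of measure $1/2$ is invariant, and $g$ has no fixed point. By Lemma 2, $g$ is not affine.

The second example shows that semigroups of isometries need not be affine without the assumption on their ranges.

*Example 2.* Equip $\mathbb R^2$ with the maximum norm. Let $X$ consist of the pairs $(a,b)\in L^2(\mathbb R;\mathbb R^2)$ with $b=0$ on $(-\infty,0)$. This space is isomorphic to a Hilbert space. Define
$$T(t)(a,b)(r):=\big(a(r-t),\ b(r-t)+\mathbf 1_{[0,t)}(r)\,|a(r-t)|\big).$$
This is a strongly continuous semigroup on $X$. Each $T(t)$ is an isometry, since $b(r-t)=0$ for $r\in[0,t)$ and $\big||a|-|a'|\big|\le|a-a'|$. For $t>0$, it is not affine.

The last example shows that Theorem 2(i) and Corollary 1 do not extend to all nonexpansive semigroups.

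*Example 3.* On $C=[-1,1]^2$ with the maximum norm, let
$$T(t)(a,b):=\big(a,\ e^{-t}b+(1-e^{-t})|a|\big).$$
This is a nonexpansive semigroup with the nonconvex fixed point set $\{(a,|a|):|a|\le1\}$. Put $e:=(0,1)$ and $f(x,y):=\langle x-e,y-x\rangle$. Then (A1)–(A3) hold.

If $x^*$ solved (1.1), averaging the inequalities for $y=(1,1)$ and $y=(-1,1)$ would give $\langle x^*-e,e-x^*\rangle\ge0$. This forces $x^*=e$, which is not a fixed point. So (1.1) has no solution.

## 6 Conclusions

We have shown that, in spaces with the RNP, the metric of a convex set determines its affine structure. The consequences in these spaces are as follows.

1. Every nonexpansive group on a closed convex set has a densely defined accretive generator and satisfies the exponential formula.
2. The fixed point theorems of Brodskii–Milman and Maurey hold on every weakly compact convex set, without normal structure or superreflexivity.
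3. Under Assumption 4.1, the equilibrium problem over the fixed point set of an arbitrary family of isometries has a unique solution, which an implicit penalty method approximates in norm.

The proofs use preservation of distances in an essential way. They do not settle the generation problem for general nonexpansive semigroups in reflexive spaces, or for semigroups of isometries with nonconvex ranges.
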